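\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\B{{\mathbb{B}}}
\def\cN{{\mathcal{N}}}
\def\cZ{{\mathcal{Z}}}
\DeclareMathOperator{\Int}{Int}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Null controllability and Pontryagin principles]{Approximate null controllability and Pontryagin principles for discrete-time problems in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove Pontryagin principles for infinite-horizon discrete-time problems in arbitrary Banach spaces, with convex control sets that are closed or have interior points. The surjectivity and closed-range assumptions of Bachir and Blot are replaced by two conditions. The first is approximate null controllability, at bounded cost and up to finitely many directions, of the linearizations near the optimal process. The second is a density condition on these directions. The differentials of the dynamics may be compact, and no discounting or growth condition is used. For affine systems and interior controls we obtain a necessary and sufficient condition for the principle to hold for every criterion.
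\end{abstract}
\maketitle
M.S.C. 2020: 49K27, 49K21, 93B05, 93C55.

\section{Introduction}
Let $X$ and $U$ be real Banach spaces. For $t\in\N$, let $X_t\subset X$, $U_t\subset U$, $f_t:X_t\times U_t\to X$ and $\phi_t:X_t\times U_t\to\R$ be given, and fix $\sigma\in X_0$. This paper concerns the controlled systems
\begin{equation}\label{eq:E}
x_{t+1}=f_t(x_t,u_t),\quad t\in\N,
\end{equation}
and
\begin{equation}\label{eq:I}
x_{t+1}\le f_t(x_t,u_t),\quad t\in\N.
\end{equation}
In \eqref{eq:I} the order is given by a closed convex cone $X_+$. A process $z=(z_t)_{t\in\N}$, with $z_t=(x_t,u_t)\in X_t\times U_t$, is \emph{admissible} if $x_0=\sigma$ and it satisfies the system under consideration. For \eqref{eq:E} we look for an admissible $\hat z$ which is optimal in one of three senses.
\vskip1mm\noindent
$({\bf PE}_1)$: The series $\sum_t\phi_t(\hat z_t)$ converges, and $\sum_t\phi_t(\hat z_t)\ge\sum_t\phi_t(z_t)$ for each admissible $z$ whose series converges.
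\vskip1mm\noindent
$({\bf PE}_2)$: $\limsup_{T\to\infty}\sum_{t=0}^T(\phi_t(\hat z_t)-\phi_t(z_t))\ge0$ for each admissible $z$.
\vskip1mm\noindent
$({\bf PE}_3)$: $\liminf_{T\to\infty}\sum_{t=0}^T(\phi_t(\hat z_t)-\phi_t(z_t))\ge0$ for each admissible $z$.
\vskip1mm\noindent
The corresponding problems for \eqref{eq:I} are denoted by $({\bf PI}_k)$, $k\in\{1,2,3\}$.

In finite dimension, Blot and Chebbi \cite{BC} derived Pontryagin principles for such problems by reduction to finite horizon: one fixes $x_{T+1}=\hat x_{T+1}$, applies a multiplier rule, and lets $T\to\infty$. See also \cite{BH}, and see \cite{AKV,DH} for normal principles under asymptotic assumptions. Bachir and Blot carried the reduction over to Banach spaces in \cite{BB1,BB2,BB3}. Theorem 2.2 of \cite{BB2} assumes that $X$ is separable, that $Df_t(\hat z_t)$ maps $X\times T_{U_t}(\hat u_t)$ onto $X$ for $t\ge1$, that every $D_2f_t(\hat z_t)$ has closed range of finite codimension, and that a further finite-codimension condition holds at one date. Here $T_{U_t}(\hat u_t)=\overline{\R_+(U_t-\hat u_t)}$. Theorem 2.1 of \cite{BB3} replaces the conditions on codimension by exact controllability of the linearization in two steps. These are the closest results that we know. Finite codimension is also the basic hypothesis of the multiplier rules of \cite{LY,LLZZ}. Both theorems of Bachir and Blot exclude every infinite-dimensional system whose differentials are compact, such as a parabolic equation observed at integer times.

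Our main result, Theorem \ref{thm:main}, does not ask the controls to reach a large set of states. It asks that, in the linearizations near $\hat z$, they can approximately cancel the later effect of a displacement of the state, at bounded cost and up to finitely many directions. These directions must satisfy a density condition. No range is assumed to be closed, and the spaces need not be separable. The theorem applies to semilinear heat equations (Example \ref{ex:heat}). It cannot be deduced from the optimality of the truncations alone (Example \ref{ex:finite}). For interior controls it has a partial converse, which is a full converse for affine systems (Theorem \ref{thm:conv}).

The two theorems of Bachir and Blot follow, with fewer assumptions, when the sets $U_t$ have nonempty interior (Corollary \ref{cor:BB}). The multiplier rule used in their proofs, \cite[Theorem 4.4]{BB2}, requires a nonempty interior. The arXiv statements of the two theorems omit this requirement, and Example \ref{ex:cube} shows that they fail for general closed convex $U_t$. Corollary \ref{cor:point} gives a valid version for such sets.

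The results are stated in Section 2. Section 3 contains the tools from Functional Analysis. Section 4 constructs the multipliers, and Section 5 completes the proofs. Applications and counterexamples are collected in Section 6.

\section{The Pontryagin principles}
We write $\N_*=\N\setminus\{0\}$. The closed unit ball of a normed space $Y$ is $\B_Y$, and finite products carry the maximum norm. A bounded subset $W$ of a Banach space is \emph{$\sigma$-convex} if it contains $\sum_{j\in\N}\alpha_jw_j$ whenever $w_j\in W$, $\alpha_j\ge0$ and $\sum_j\alpha_j=1$ (see \cite{Ja}).

Fix a process $\hat z$ admissible for \eqref{eq:E}, and put $V_t=U_t\cap(\hat u_t+\B_U)$. The first two assumptions concern the regularity of the data.
\begin{enumerate}
\item[(C1)] For each $t$, $X_t$ is open, $\phi_t$ is Fr\'echet differentiable at $\hat z_t$, $f_t$ is Fr\'echet differentiable near $\hat z_t$, and $Df_t$ is continuous at $\hat z_t$.
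\item[(C2)] For each $t$, $U_t$ is convex, and $V_t$ has a dense $\sigma$-convex subset $W_t$ containing $\hat u_t$.
\end{enumerate}
As in \cite{BB2}, differentiability refers to a fixed extension to a neighborhood of $\hat z_t$ in $X\times U$.

A \emph{box} is a sequence $\delta=(\delta_t)_{t\in\N}$ of positive numbers such that $\hat x_t+\delta_t\B_X\subset X_t$ and such that $Df_t$ exists and is bounded on $\hat z_t+\delta_t\B_{X\times U}$. For $1\le n\le T$, let $\cZ_\delta(n,T)$ be the set of all $z=(x_t,u_t)_{0\le t<T}$ such that
\begin{gather*}
x_0=\sigma,\qquad u_t\in V_t\ \text{ and }\ \|z_t-\hat z_t\|\le\delta_t\quad(0\le t<T),\\
x_t=f_{t-1}(z_{t-1})\quad(1\le t<T,\ t\ne n).
\end{gather*}
We call its elements \emph{paths} of length $T$. They follow the dynamics except for a possible jump at date $n$. The paths of $\cZ_\delta(T,T)$ have no jump. Along a path we set $A_t^z=D_1f_t(z_t)$, $B_t^z=D_2f_t(z_t)$ and, for $l\le m\le T$,
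\[
\Phi_z(m,l)=A^z_{m-1}\cdots A^z_l,\qquad
R_z(l,m)=\sum_{t=l}^{m-1}\Phi_z(m,t+1)B^z_t(V_t-u_t).
\]
An empty product is the identity, and an empty sum is $\{0\}$. The set $R_z(l,m)$ is bounded, convex and contains $0$. We drop the index $z$ when $z=\hat z$. For $1\le l\le m$ we define the convex cone
\[
\Gamma(l,m)=\Phi(m,l)X+\R_+R(l,m).
\]
The other two assumptions are the following.
\begin{enumerate}
\item[(C3)] There are a box $\delta$ and an infinite set $\cN\subset\N_*$ with this property. For each $n\in\cN$ there are $T_n\ge n$, $r_n>0$ and a finite-dimensional subspace $E_n\subset X$ such that, for all $z\in\cZ_\delta(n,T_n)$,
\begin{equation}\label{eq:C3}
r_n\Phi_z(T_n,n)\B_X\subset\overline{\Phi_z(T_n,n)\B_{E_n}+R_z(0,T_n)}.
\end{equation}
\item[(C4)] There is $s\in\N_*$ such that $n\ge s$ and $E_n\subset\overline{\Gamma(s,n)}$ for all $n\in\cN$.
\end{enumerate}

\begin{remark}\label{rem:hyp}
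(a) Condition (C2) holds when each convex set $U_t$ is closed (take $W_t=V_t$) or has nonempty interior (take $W_t=\{\hat u_t\}\cup\Int V_t$). It passes to finite products of control sets.

(b) Nothing is assumed about the behavior of $\delta_t$, $r_n$, $T_n-n$ or $\dim E_n$ at infinity. If $\dim X<\infty$, then (C3) holds with $E_n=X$.

(c) We have
\begin{equation}\label{eq:rec}
\Gamma(l,t+1)=A_t\Gamma(l,t)+B_t\big(\R_+(U_t-\hat u_t)\big).
\end{equation}
Hence, after discarding the elements of $\cN$ smaller than $s$, (C4) holds whenever $Df_t(\hat z_t)(X\times T_{U_t}(\hat u_t))$ is \emph{dense} in $X$ for all $t\ge s$. It also holds whenever all the $E_n$ are $\{0\}$.
\end{remark}

We begin with the system \eqref{eq:E}.

\begin{theorem}\label{thm:main}
Let $\hat z$ solve $({\bf PE}_k)$ for some $k\in\{1,2,3\}$, and assume {\rm(C1)--(C4)}. Then there are $\lambda_0\in\R$ and $(p_t)_{t\ge1}\in(X^*)^{\N_*}$ such that:
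\begin{enumerate}
\item[(1)] $(\lambda_0,p_t)\ne(0,0)$ for all $t\ge s$;
\item[(2)] $\lambda_0\ge0$;
\item[(3)] $p_t=p_{t+1}\circ D_1f_t(\hat z_t)+\lambda_0D_1\phi_t(\hat z_t)$ for all $t\ge1$;
\item[(4)] $\langle\lambda_0D_2\phi_t(\hat z_t)+p_{t+1}\circ D_2f_t(\hat z_t),u-\hat u_t\rangle\le0$ for all $t\in\N$ and $u\in U_t$.
\end{enumerate}
If $E_n=\{0\}$ for some $n\in\cN$, one can take $\lambda_0=1$.
\end{theorem}

The case $T_n=n$ yields conditions which involve only the linearization at $\hat z$.

\begin{corollary}\label{cor:point}
Let $\hat z$ solve $({\bf PE}_k)$, and assume {\rm(C1)} and {\rm(C2)}. Suppose that, for some $s\ge1$ and some finite-dimensional subspace $E$,
\begin{equation}\label{eq:point}
E+\R_+R(0,s)=X,\qquad \Gamma(s,n)=X\ \text{ for infinitely many }n.
\end{equation}
Then {\rm(C3)} and {\rm(C4)} hold, and there are multipliers satisfying {\rm(1)--(4)}. If $E=\{0\}$, one can take $\lambda_0=1$.
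\end{corollary}

\begin{corollary}\label{cor:BB}
Let $\hat z$ solve $({\bf PE}_k)$, assume {\rm(C1)}, and let each $U_t$ be convex with nonempty interior.
\begin{enumerate}
\item[(a)] Suppose that $Df_t(\hat z_t)(X\times T_{U_t}(\hat u_t))=X$ for all $t\ge1$, and that the range of $B_\tau$ has finite codimension for one $\tau\in\N$. Then there are multipliers satisfying {\rm(1)--(4)} with $s=1$.
\item[(b)] Suppose that $Df_t(\hat z_t)(X\times T_{U_t}(\hat u_t))=X$ for all $t\ge2$, and that $A_1B_0T_{U_0}(\hat u_0)+B_1T_{U_1}(\hat u_1)=X$. Then there are multipliers satisfying {\rm(3)} and {\rm(4)} with $\lambda_0=1$.
\end{enumerate}
\end{corollary}

For these control sets, part (a) deletes the assumptions (A2) and (A6) of \cite[Theorem 2.2]{BB2} and keeps (A5) at a single date. Part (b) contains \cite[Theorem 2.1]{BB3}.

We turn to \eqref{eq:I}. It is equivalent to the \emph{slack system} $x_{t+1}=f_t(x_t,u_t)-\chi_t$, with controls $(u_t,\chi_t)\in U_t\times X_+$. The reference slack is $\hat\chi_t=f_t(\hat z_t)-\hat x_{t+1}$. Conditions (C1), (C2) and the definitions of $A_t$, $B_t$, $\Gamma$ make sense for a process admissible for \eqref{eq:I}.

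\begin{theorem}\label{thm:ineq}
Let $\hat z$ solve $({\bf PI}_k)$ for some $k\in\{1,2,3\}$. Assume {\rm(C1)} and one of the following.
\begin{enumerate}
\item[(a)] {\rm(C2)} holds, and the slack system satisfies {\rm(C3)} and {\rm(C4)}.
\item[(b)] Each $U_t$ is convex, and $\Gamma(t,t+1)\cap\Int X_+\ne\emptyset$ for all $t\ge1$. In this case put $s=1$.
\end{enumerate}
Then there are multipliers satisfying {\rm(1)--(4)} and
\begin{enumerate}
\item[(5)] $p_{t+1}\ge0$ and $\langle p_{t+1},f_t(\hat z_t)-\hat x_{t+1}\rangle=0$ for all $t\in\N$.
\end{enumerate}
\end{theorem}

In case (a) the cone $X_+$ may have empty interior. Case (b) contains \cite[Theorem 2.3]{BB2} and shows that (A2), (A5) and (A6) can be deleted there.

For the converse, call \emph{abnormal multiplier} a nonzero sequence $(p_t)_{t\ge1}$ which satisfies (3) and (4) with $\lambda_0=0$. This notion does not involve the $\phi_t$.

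\begin{theorem}\label{thm:conv}
Fix $k\in\{1,2,3\}$ and a process $\hat z$ admissible for \eqref{eq:E}. Let $X_t$ and $f_t$ be as in {\rm(C1)}, and let $U_t$ be convex with $\hat u_t\in\Int U_t$, for all $t$. Consider the following assertions.
\begin{enumerate}
\item[(i)] Whenever the $\phi_t$ are Fr\'echet differentiable at $\hat z_t$ and $\hat z$ solves $({\bf PE}_k)$, some nonzero $(\lambda_0,(p_t)_{t\ge1})$ satisfies {\rm(2)--(4)}.
\item[(ii)] Either an abnormal multiplier exists, or for each $n\ge1$ there are $T\ge n$ and $r>0$ such that $r\Phi(T,n)\B_X\subset\overline{R(0,T)}$.
\end{enumerate}
Then {\rm(i)} implies {\rm(ii)}. If all the $f_t$ are affine, {\rm(i)} and {\rm(ii)} are equivalent.
\end{theorem}

The proof of Theorem \ref{thm:main} has two main steps. Proposition \ref{prop:alt} either finds an abnormal multiplier or eliminates the spaces $E_n$. Proposition \ref{prop:return} then builds admissible variations through infinitely many approximate corrections. These variations approach $\hat z$ very fast, but need never return to it.

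\section{Preliminary results of Functional Analysis}
\subsection{An ordering.}
Let $W$ be a nonempty bounded $\sigma$-convex subset of a Banach space $Y$. On $\R_+\times W$ we write $(a,u)\preceq(a',u')$ when
\[
a\le a'\quad\text{and}\quad e^{a'}u'-e^au\in(e^{a'}-e^a)W.
\]
This relation is reflexive, and it is transitive because $W$ is convex. The second condition says that $u'=u+(1-e^{a-a'})(v-u)$ for some $v\in W$. So it depends on $a,a'$ only through $a'-a$, and the relation implies
\begin{equation}\label{eq:diam}
\|u'-u\|\le(a'-a)\operatorname{diam}W.
\end{equation}

\begin{lemma}\label{lem:order}
Let $(a_j,u^j)_{j\in\N}$ be increasing for $\preceq$, with $\sup_ja_j<\infty$. Then it converges to some $(a,u)\in\R_+\times W$, and $(a_j,u^j)\preceq(a,u)$ for all $j$.
\end{lemma}
\begin{proof}
By \eqref{eq:diam} the sequence has a limit $(a,u)$ in $\R_+\times Y$. For suitable $v^i\in W$,
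\[
e^au-e^{a_j}u^j=\sum_{i\ge j}(e^{a_{i+1}}-e^{a_i})v^i\in(e^a-e^{a_j})W,
\]
by $\sigma$-convexity. In particular $u$ is a convex combination of $u^j$ and a point of $W$.
\end{proof}

\subsection{A continuation lemma.}
The next lemma follows a level set approximately. Its proof is the maximality argument of Br\'ezis and Browder \cite{BrB}. Related passages from infinitesimal to approximate solvability underlie the surjectivity theorems of Ekeland \cite{Ek} and of Ivanov and Zlateva \cite{IZ}. Here no differential is assumed to be onto.

\begin{lemma}\label{lem:lift}
Let $u^0\in W$, $\kappa>0$ and $P=\{(a,u)\in[0,\kappa]\times W:(0,u^0)\preceq(a,u)\}$. Let $F$ be a Fr\'echet differentiable map from an open subset of $\R\times Y$ containing $P$ into a normed space. Suppose that
\begin{equation}\label{eq:tangent}
-\partial_aF(a,u)\in\overline{\partial_uF(a,u)(W-u)}\quad\text{for all }(a,u)\in P.
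\end{equation}
Then for each $\varepsilon>0$ there is $u$ with $(\kappa,u)\in P$ and $\|F(\kappa,u)-F(0,u^0)\|\le\varepsilon\kappa$.
\end{lemma}
\begin{proof}
Let $P_\varepsilon$ be the set of $(a,u)\in P$ with $\|F(a,u)-F(0,u^0)\|\le\varepsilon a$. Starting from $(0,u^0)$, choose an increasing sequence $(a_j,u^j)$ in $P_\varepsilon$ such that
\[
a_{j+1}\ge\sup\{a:(a,u)\in P_\varepsilon,\ (a_j,u^j)\preceq(a,u)\}-2^{-j}.
\]
By Lemma \ref{lem:order} and the continuity of $F$, its limit $(\bar a,\bar u)$ lies in $P_\varepsilon$ and is an upper bound of the sequence. If $(a,u)\in P_\varepsilon$ and $(\bar a,\bar u)\preceq(a,u)$, then $a\le a_{j+1}+2^{-j}$ for all $j$, so $a=\bar a$.

Suppose that $\bar a<\kappa$. By \eqref{eq:tangent} there is $v\in W$ with
\[
\|\partial_aF(\bar a,\bar u)+\partial_uF(\bar a,\bar u)(v-\bar u)\|<\varepsilon.
\]
For small $\tau>0$, the pair $(\bar a+\tau,\ \bar u+(1-e^{-\tau})(v-\bar u))$ then belongs to $P_\varepsilon$ and lies above $(\bar a,\bar u)$. This contradiction gives $\bar a=\kappa$.
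\end{proof}

We shall also use an elementary fact.

\begin{lemma}\label{lem:cone}
Let $L:Y\to X$ be a bounded linear operator, and let $C\subset Y$ be convex with nonempty interior. If $L(\overline C)=X$, then $L(C)=X$.
\end{lemma}
\begin{proof}
The operator $L$ is onto, hence open. So $L(C)$ is a dense convex set with nonempty interior, and such a set is the whole space.
\end{proof}

\section{Multipliers}
In this section $\hat z$ is admissible for \eqref{eq:E}, and (C1) and (C2) hold. A solution of any of the problems $({\bf PE}_k)$ has the following property, which is the only form of optimality that we use.
\begin{enumerate}
\item[(O)] If $z$ is admissible and $\sum_t(\phi_t(z_t)-\phi_t(\hat z_t))$ converges absolutely, then its sum is at most $0$.
\end{enumerate}
This property is unchanged when constants are added to the $\phi_t$. After translations we may therefore assume that
\[
\hat z_t=0,\qquad f_t(0)=0,\qquad \phi_t(0)=0\qquad(t\in\N).
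\]

\subsection{Elimination of the spaces $E_n$.}
An \emph{adjoint sequence} along a path $z$ of length $T$ is a family $(q_t)_{1\le t\le T}$ in $X^*$ with $q_t=q_{t+1}\circ A_t^z$ for $t<T$. For $m\le T$ and a subspace $E$, put
\[
H_m=\sum_{t=0}^{m-1}\sup_{v\in V_t}\langle q_{t+1},B_t^z(v-u_t)\rangle,\qquad
\|q_m\|_E=\sup_{x\in\B_E}\langle q_m,x\rangle.
\]
The terms of $H_m$ are nonnegative, and $H_m$ is the supremum of $q_m$ on $R_z(0,m)$. By the Hahn--Banach theorem, \eqref{eq:C3} is equivalent to
\begin{equation}\label{eq:dual}
r_n\|q_n\|\le\|q_n\|_{E_n}+H_{T_n}
\end{equation}
for all adjoint sequences along $z$. This is the usual duality between approximate null controllability at bounded cost and final-state observability; see \cite{TWX,EGST}. It shows that (C3) remains true when $T_n$ is increased. It also remains true when the box is reduced.

By (C1), $\Phi_z(n,m)\to\Phi(n,m)$ in norm and $R_z(m,n)\to R(m,n)$ in Hausdorff distance as $\max_{m\le t<n}\|z_t\|\to0$.

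\begin{lemma}\label{lem:pert}
Let $1\le m<n$. In each of the following cases there are $c,\eta>0$ such that the stated inequality holds for all adjoint sequences along all paths of length at least $n$ with $\max_{m\le t<n}\|z_t\|\le\eta$.
\begin{enumerate}
\item[(a)] If $E\subset\overline{\Gamma(m,n)}$ is a finite-dimensional subspace and $\varepsilon>0$, then
\[
\|q_n\|_E\le\varepsilon\|q_n\|+c(\|q_m\|+H_n).
\]
\item[(b)] If $\Gamma(m,n)=X$, then $\|q_n\|\le c(\|q_m\|+H_n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $S_z=\Phi_z(n,m)\B_X+R_z(m,n)$ and $S=S_{\hat z}$. Then $\sup_{S_z}q_n\le\|q_m\|+H_n$, and $\Gamma(m,n)$ is the increasing union of the sets $jS$, $j\ge1$.

In case (a), the compactness of $\B_E$ gives $c$ with $\B_E\subset cS+\frac\varepsilon2\B_X$. For small $\eta$ we get $\B_E\subset cS_z+\varepsilon\B_X$, and we apply $q_n$.

In case (b), $\overline S$ is closed, convex and absorbing. By Baire's theorem it contains $2\rho\B_X$ for some $\rho>0$. For small $\eta$ we have $S\subset S_z+\rho\B_X$, hence $\rho\|q_n\|\le\|q_m\|+H_n$.
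\end{proof}

\begin{proposition}\label{prop:alt}
Under {\rm(C3)} and {\rm(C4)}, at least one of the following holds.
\begin{enumerate}
\item[(a)] There is an abnormal multiplier with $p_s\ne0$.
\item[(b)] For a smaller box and an infinite subset of $\cN$, {\rm(C3)} holds with all the $E_n$ equal to $\{0\}$.
\end{enumerate}
If one of the original spaces $E_n$ is $\{0\}$, then {\rm(b)} holds.
\end{proposition}
\begin{proof}
Take any $n_0\in\cN$ and put $E=E_{n_0}$. Choose $n_0<n_1<\cdots$ in $\cN$ with $n_{i+1}\ge T_{n_i}$. For $i\ge1$ we have
\[
E_{n_i}\subset\overline{\Gamma(s,n_i)}\subset\overline{\Gamma(n_{i-1},n_i)}.
\]
Apply Lemma \ref{lem:pert}(a) with $\varepsilon=r_{n_i}/2$, and reduce $\delta_t$ accordingly for $n_{i-1}\le t<n_i$. Each $\delta_t$ is reduced at most once, so we still have a box. By \eqref{eq:dual} there are constants $c_i$ such that
\[
\|q_{n_i}\|\le c_i(\|q_{n_{i-1}}\|+H_{n_{i+1}})\quad\text{along all }z\in\cZ_\delta(n_i,n_{i+1}).
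\]
The restriction of such a path to $t<n_i$ has no jump, so it belongs to $\cZ_\delta(n_{i-1},n_i)$. An induction starting from \eqref{eq:dual} at $n_0$ gives, for all $i\ge0$, constants $c_i'$ such that
\begin{equation}\label{eq:chain}
\|q_{n_i}\|\le c_i'(\|q_{n_0}\|_E+H_{n_{i+1}})\quad\text{along all }z\in\cZ_\delta(n_i,n_{i+1}).
\end{equation}

\emph{First case.} Suppose that, for some integer $j\ge n_0$, we have $\|q_{n_0}\|_E\le jH_j$ for all adjoint sequences along all $z\in\cZ_\delta(j,j)$ with $\max_{t<j}\|z_t\|\le1/j$. This is certainly so when $E=\{0\}$. Reduce $\delta_0,\dots,\delta_{j-1}$ below $1/j$. For $n_i\ge j$, \eqref{eq:chain} gives $\|q_{n_i}\|\le c_i'(j+1)H_{n_{i+1}}$. This is (b) in dual form.

\emph{Second case.} Otherwise, for each $j\ge n_0$ there are $z^j\in\cZ_\delta(j,j)$ and an adjoint sequence $q^j$ along $z^j$ with
\[
\max_{t<j}\|z^j_t\|\le1/j,\qquad\|q^j_{n_0}\|_E=1,\qquad H_j<1/j.
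\]
By \eqref{eq:chain}, $\|q^j_{n_i}\|\le2c_i'$ for $j\ge n_{i+1}$. The adjoint equation then shows that $(q^j_t)_j$ is bounded for each $t$. Let $p_t$ be its weak$^*$ limit along a fixed free ultrafilter on $\N$. Since $Df_t(z^j_t)\to Df_t(0)$ in norm, we get $p_t=p_{t+1}\circ A_t$ for $t\ge1$, and $\langle p_{t+1},B_tv\rangle\le0$ for $t\ge0$ and $v\in V_t$. The last inequality extends to $U_t$ by convexity. As $\dim E<\infty$, we have $\|p_{n_0}\|_E=1$.

If $p_s$ were zero, $p_{n_0}$ would be nonpositive on $\overline{\Gamma(s,n_0)}$. It would then vanish on the subspace $E$, which is false. Thus (a) holds.
\end{proof}

\subsection{Admissible variations.}
For the rest of Section 4 we assume that (C3) holds with all the $E_n$ equal to $\{0\}$. We may suppose that $r_n\le1$. After reducing the box, choose numbers $M_t$ and $\mu_t$ such that $\|Df_t\|\le M_t$ on $\delta_t\B_{X\times U}$ and
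\begin{equation}\label{eq:mu}
\mu_t\ge\max\{1,\ 1/\delta_t,\ \|D\phi_t(0)\|\},\qquad|\phi_t(\zeta)|\le\mu_t\|\zeta\|\ \text{ for }\|\zeta\|\le\delta_t.
\end{equation}
We work in the Banach space of sequences $z$ in $X\times U$ with
\[
\|z\|_\mu=\sum_{t\ge0}\mu_t\|z_t\|<\infty.
\]
An \emph{$n$-arc} is a sequence $z$ such that $\|z\|_\mu<1$, $x_0=0$, $u_t\in W_t$ for all $t$, $x_t=f_{t-1}(z_{t-1})$ for $1\le t<n$, and $z_t=0$ for $t\ge n$. Its \emph{defect} is $w_n(z)=f_{n-1}(z_{n-1})$. An $n$-arc with zero defect is an admissible process.

The next lemma moves the defect to a later date and makes it as small as we wish. The cost does not depend on how small we make it.

\begin{lemma}\label{lem:step}
Let $n\in\cN$ and $m>T_n$. There is $C=C(n,m)>0$ with the following property. Let $z$ be an $n$-arc whose defect $w$ satisfies $\|z\|_\mu+C\|w\|<1$, and let $\varepsilon>0$. Then there are an $m$-arc $z'=(x'_t,u'_t)_t$ and $\kappa\in[0,C\|w\|]$ such that
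\[
\|z'-z\|_\mu\le C\|w\|,\qquad\|w_m(z')\|\le\varepsilon,
\]
and $(0,u_t)\preceq(\kappa,u'_t)$ in $\R_+\times W_t$ for all $t$.
\end{lemma}
\begin{proof}
Define $L_0=3$, $L_{t+1}=M_tL_t+3$ and $C=r_n^{-1}\sum_{t<m}\mu_tL_t$. Put $\kappa=\|w\|/r_n$, so that $\kappa\le C\|w\|$. If $w=0$, take $z'=z$. Suppose now that $w\ne0$.

Let $u=(u_t)_{t<m}$, and let $\mathcal O$ be the open set of $(a,u')\in\R\times U^m$ with $|a|<3\kappa$ and $\|u'-u\|<3\kappa$. For $(a,u')\in\mathcal O$ define $\xi_0=0$ and, for $t<m$,
\[
\zeta_t=(\xi_t,u'_t),\qquad
\xi_{t+1}=\begin{cases}f_t(\zeta_t)&\text{if }t+1\ne n,\\ f_t(\zeta_t)-(1-a/\kappa)w&\text{if }t+1=n.\end{cases}
\]
For $(a,u')=(0,u)$ this recursion reproduces $z$. We check by induction that it is always well defined and that
\begin{equation}\label{eq:lip}
\|\zeta_t-z_t\|\le L_t\kappa\qquad(t<m).
\end{equation}
This is clear for $t=0$. If it holds at $t$, then $\mu_t\|\zeta_t\|\le\|z\|_\mu+C\|w\|<1$. Hence $\|\zeta_t\|<\delta_t$ and $\xi_{t+1}$ is defined. The mean value inequality gives
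\[
\|\xi_{t+1}-x_{t+1}\|\le M_tL_t\kappa+|a|r_n\le L_{t+1}\kappa.
\]
The control component differs by at most $3\kappa\le L_{t+1}\kappa$. This proves \eqref{eq:lip}.

The map $F(a,u')=\xi_m$ is thus differentiable on $\mathcal O$. It satisfies $F(0,u)=0$ and
\[
\partial_aF=\Phi_\zeta(m,n)\frac w\kappa,\qquad
\partial_{u'}F\cdot v=\sum_{t<m}\Phi_\zeta(m,t+1)B^\zeta_tv_t.
\]
The set $W=\prod_{t<m}W_t$ is $\sigma$-convex and has diameter at most $2$. By \eqref{eq:diam}, the set $P$ of Lemma \ref{lem:lift}, with $u^0=u$, is contained in $\mathcal O$. For $(a,u')\in P$ we have $\zeta\in\cZ_\delta(n,m)$, and $\partial_{u'}F(a,u')(W-u')$ is dense in $R_\zeta(0,m)$. Since $\|w/\kappa\|=r_n$, condition (C3), with $T_n$ increased to $m$, gives \eqref{eq:tangent}.

Lemma \ref{lem:lift} provides $(\kappa,u')\in P$ with $\|F(\kappa,u')\|\le\varepsilon$. The corresponding path $\zeta$ has no jump. Extend it by zero to a sequence $z'$. By \eqref{eq:lip}, $\|z'-z\|_\mu\le C\|w\|$, so $z'$ is an $m$-arc. Its defect is $F(\kappa,u')$. The order relation holds for $t<m$ because $(\kappa,u')\in P$, and for $t\ge m$ because $u_t=u'_t=0\in W_t$.
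\end{proof}

We now iterate. For linear systems, successive approximate null controls are used in a similar way to prove stabilizability; see \cite{TWX,EGST}. Here each step may modify all the earlier controls again, and the ordering keeps their limits in $U_t$.

\begin{proposition}\label{prop:return}
For each $n\in\cN$ there is $K_n>0$ with the following property. For every $n$-arc $z$ with $\|z\|_\mu+K_n\|w_n(z)\|<1$, there is an admissible process $\bar z$ with $\|\bar z-z\|_\mu\le K_n\|w_n(z)\|$.
\end{proposition}
\begin{proof}
Choose $n_0=n$ and $n_{i+1}\in\cN$ with $n_{i+1}>T_{n_i}$. Put $C_i=C(n_i,n_{i+1})$, $K_n=2C_0$ and $d=C_0\|w_n(z)\|$. If $d=0$, take $\bar z=z$. Otherwise, starting from $z^0=z$, we construct $n_i$-arcs $z^i$ such that
\[
C_i\|w_{n_i}(z^i)\|\le2^{-i}d,\qquad\|z^{i+1}-z^i\|_\mu\le2^{-i}d.
\]
Once $z^0,\dots,z^i$ are constructed, we have
\[
\|z^i\|_\mu+C_i\|w_{n_i}(z^i)\|\le\|z\|_\mu+2d<1.
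\]
So Lemma \ref{lem:step} applies with $\varepsilon=2^{-i-1}d/C_{i+1}$. It gives $z^{i+1}$ and a number $\kappa_i\le2^{-i}d$.

The sequence $(z^i)$ converges to some $\bar z$ with $\|\bar z-z\|_\mu\le2d$. In particular $\|\bar z\|_\mu<1$, so $\|\bar z_t\|<\delta_t$ and $\bar x_t\in X_t$. For fixed $t$, the equation $x^i_{t+1}=f_t(z^i_t)$ holds for all large $i$ and passes to the limit. Finally, the sequence $(\kappa_0+\dots+\kappa_{i-1},u^i_t)_i$ is increasing in $\R_+\times W_t$, and its first component is at most $2d$. Lemma \ref{lem:order} gives $\bar u_t\in W_t\subset U_t$.
\end{proof}

\subsection{Normal multipliers.}
\begin{proposition}\label{prop:normal}
Assume {\rm(O)}, and assume {\rm(C3)} with all the $E_n$ equal to $\{0\}$. Then some $(p_t)_{t\ge1}$ satisfies {\rm(3)} and {\rm(4)} with $\lambda_0=1$.
\end{proposition}
\begin{proof}
\emph{Step 1: a linearized inequality.} Fix $n\in\cN$. For $v\in\prod_{t<n}W_t$, define $y_0=0$, $y_{t+1}=A_ty_t+B_tv_t$ and
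\[
\ell(v)=\sum_{t<n}D\phi_t(0)(y_t,v_t).
\]
For small $\tau>0$, the controls $\tau v_t\in W_t$ generate an $n$-arc $z^\tau$. By the chain rule,
\[
z^\tau_t=\tau(y_t,v_t)+o(\tau)\quad(t<n),\qquad w_n(z^\tau)=\tau y_n+o(\tau).
\]
Let $\bar z^\tau$ be given by Proposition \ref{prop:return}. Then $\|\bar z^\tau\|_\mu=O(\tau)$, and $\sum_t\phi_t(\bar z^\tau_t)$ converges absolutely by \eqref{eq:mu}. We use (O), the differentiability of $\phi_t$ for $t<n$, and \eqref{eq:mu} for all $t$. They give
\begin{align*}
0\ge\sum_{t\ge0}\phi_t(\bar z^\tau_t)
&\ge\sum_{t<n}D\phi_t(0)z^\tau_t-\|\bar z^\tau-z^\tau\|_\mu+o(\tau)\\
&\ge\tau\big(\ell(v)-K_n\|y_n\|\big)+o(\tau).
\end{align*}
Hence $\ell(v)\le K_n\|y_n\|$.

\emph{Step 2: separation.} The pairs $(y_n,\ell(v))$ form a convex subset of $X\times\R$ containing the origin. By Step 1 it does not meet the open convex cone $\{(y,\alpha):\alpha>K_n\|y\|\}$. So some continuous functional is positive on this cone and nonpositive on that set. We normalize its value at $(0,1)$ to be $1$. This gives $p^n_n\in X^*$ with $\ell(v)+\langle p^n_n,y_n\rangle\le0$ for all $v$.

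Define $p^n_t=p^n_{t+1}\circ A_t+D_1\phi_t(0)$ for $1\le t<n$. Summation by parts gives
\[
\ell(v)+\langle p^n_n,y_n\rangle=\sum_{t<n}\langle D_2\phi_t(0)+p^n_{t+1}\circ B_t,v_t\rangle.
\]
Take all the $v_t$ but one equal to zero. The density of $W_t$ in $V_t$ and the convexity of $U_t$ give
\begin{equation}\label{eq:finite}
\langle D_2\phi_t(0)+p^n_{t+1}\circ B_t,u\rangle\le0\qquad(t<n,\ u\in U_t).
\end{equation}

\emph{Step 3: passage to the limit.} Fix $m\in\cN$ and put $T=T_m$. For $n\in\cN$ with $n\ge T$, the formula $q_t=p^n_T\circ\Phi(T,t)$ defines an adjoint sequence along $\hat z$. The difference
\[
p^n_t-q_t=\sum_{i=t}^{T-1}D_1\phi_i(0)\circ\Phi(i,t)\qquad(1\le t\le T)
\]
does not depend on $n$. Since $V_t\subset\B_U$, \eqref{eq:finite} bounds $H_T$ independently of $n$. By \eqref{eq:dual}, $q_m$ is bounded independently of $n$, and hence so are $p^n_m,\dots,p^n_1$. As $m$ is arbitrarily large, $(p^n_t)_n$ is bounded for every $t$. The weak$^*$ limits along a free ultrafilter on $\cN$ satisfy (3) and (4) with $\lambda_0=1$.
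\end{proof}

\section{The proofs of the main results}
\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:alt}. In case (a), take $\lambda_0=0$. For $t\ge s$ we have $p_t\circ\Phi(t,s)=p_s\ne0$, which gives (1). In case (b), Proposition \ref{prop:normal} gives multipliers with $\lambda_0=1$. Case (b) holds if some $E_n$ is $\{0\}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:point}]
Choose $s=n_0<n_1<\cdots$ with $\Gamma(s,n_i)=X$. Then $\Gamma(n_{i-1},n_i)=X$ for $i\ge1$. Put $E_{n_i}=\Phi(n_i,s)E$, so that (C4) is automatic. We choose the numbers $\delta_t$, $t<n_i$, by induction on $i$, so that
\begin{equation}\label{eq:ind}
\|q_{n_i}\|\le c_i\big(\|q_{n_i}\|_{E_{n_i}}+H_{n_i}\big)\quad\text{along all }z\in\cZ_\delta(n_i,n_i)
\end{equation}
for some constant $c_i$. This is the dual form of (C3) with $T_n=n$.

The convex set $\B_E+R(0,s)$ is absorbing, so its closure contains a ball around $0$. The perturbation argument of Lemma \ref{lem:pert}(b) gives \eqref{eq:ind} for $i=0$.

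Let $i\ge1$, and write $m=n_{i-1}$, $n=n_i$. By Lemma \ref{lem:pert}(b) and the induction hypothesis, there is $c$ such that $\|q_n\|\le c(\|q_m\|_{E_m}+H_n)$ when $\delta_m,\dots,\delta_{n-1}$ are small. Since $E_n=\Phi(n,m)E_m$, we also have
\[
\|q_m\|_{E_m}\le\|\Phi(n,m)\|\,\|q_n\|_{E_n}+\|\Phi_z(n,m)-\Phi(n,m)\|\,\|q_n\|.
\]
Reduce $\delta_m,\dots,\delta_{n-1}$ until $c\|\Phi_z(n,m)-\Phi(n,m)\|\le1/2$. This gives \eqref{eq:ind}, and Theorem \ref{thm:main} applies.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:BB}]
Condition (C2) holds by Remark \ref{rem:hyp}(a). By Lemma \ref{lem:cone}, $\Gamma(t,t+1)=X$ at each date where the surjectivity assumption is made.

(a) By \eqref{eq:rec}, $\Gamma(l,n)=X$ whenever $1\le l\le n$. Take $v\in\Int U_\tau$. Then $U=\R_+(U_\tau-\hat u_\tau)+\R(v-\hat u_\tau)$. Let $E$ be spanned by $B_\tau(v-\hat u_\tau)$ and a complement of the range of $B_\tau$. Then \eqref{eq:point} holds at the date $\tau+1$, and Corollary \ref{cor:point} gives (C3). Condition (C4) holds with $s=1$, so Theorem \ref{thm:main} gives the result.

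(b) By \eqref{eq:rec}, $\Gamma(2,n)=X$ for $n\ge2$. By Lemma \ref{lem:cone}, $\R_+R(0,2)=X$. Apply Corollary \ref{cor:point} with $s=2$ and $E=\{0\}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:ineq}]
(a) The slack system satisfies (C1) and (C2), so Theorem \ref{thm:main} applies to it. The variational inequality in $\chi$ reads $\langle p_{t+1},\chi-\hat\chi_t\rangle\ge0$ for all $\chi\in X_+$. This is (5).

(b) Fix $b\in\Int X_+$. Then $\R_+b-X_+=X$, and there is $c$ with $\|p\|\le c\langle p,b\rangle$ for all positive $p\in X^*$. Since $\Gamma(t,t+1)$ is a cone meeting $\Int X_+$, for each $t\ge1$ there are $y_t\in X$, $\alpha_t\ge0$ and $u_t^*\in U_t$ with
\[
\gamma_t:=A_ty_t+\alpha_tB_t(u_t^*-\hat u_t)\ge b.
\]
Put $u_0^*=\hat u_0$. Replace each $U_t$ by a polytope $P_t\subset U_t$ containing $\hat u_t$ and $u^*_t$. For the resulting slack system, the cone $\R_+R(0,1)$ contains $-X_+$, and the cone $\Gamma(t,t+1)$ contains $\R_+\gamma_t-X_+=X$. So \eqref{eq:point} holds with $s=1$ and $E=\R b$.

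By Corollary \ref{cor:point} and part (a), there are multipliers satisfying (2), (3), (5), condition (4) on the sets $P_t$, and $\lambda_0+\langle p_1,b\rangle=1$. All such multipliers satisfy
\[
\|p_{t+1}\|\le c\langle p_{t+1},\gamma_t\rangle\le c_t(\lambda_0+\|p_t\|)\qquad(t\ge1)
\]
with fixed constants $c_t$. They therefore form a nonempty compact set for the product of the weak$^*$ topologies. As $(P_t)_t$ varies, these sets have the finite intersection property. A common element satisfies (2)--(5), and (1) follows from (3) and the normalization.
\end{proof}

The next proof builds a criterion from a prescribed differential. This device goes back to Gould and Tolle \cite{GT} in finite dimension. See Kurcyusz \cite{Ku} for the role of closed ranges in the existence of multipliers.

\begin{proof}[\bf Proof of Theorem \ref{thm:conv}]
We may assume that $\hat z=0$. Choose $\rho_t\in(0,1]$ with $\rho_t\B_U\subset V_t$.

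Suppose first that the $f_t$ are affine and that (ii) holds. An abnormal multiplier gives (i) at once. If there is none, take a box with $\delta_t\le\rho_t/2$. Along every path we have $A^z_t=A_t$, $B^z_t=B_t$ and $V_t-u_t\supset\frac{\rho_t}2V_t$. Hence $R_z(0,T)\supset\frac12(\min_{t<T}\rho_t)R(0,T)$. Thus (C3) and (C4) hold with $E_n=\{0\}$, and Theorem \ref{thm:main} gives (i).

Now let the $f_t$ be general. Assume (i), and assume that there is no abnormal multiplier. Put $Z_0=\{0\}\times U$ and $Z_t=X\times U$ for $t\ge1$. Give each dual space its norm, and consider the continuous operator between Fr\'echet spaces
\[
\Lambda:\prod_{t\ge1}X^*\to\prod_{t\ge0}Z_t^*,\qquad
(\Lambda p)_t(y,v)=\langle p_t,y\rangle-\langle p_{t+1},A_ty+B_tv\rangle,
\]
where $p_0=0$. Since the controls are interior, (3) and (4) mean that $(\Lambda p)_t=\lambda_0D\phi_t(0)|_{Z_t}$ for all $t$. In particular $\Lambda$ is injective. We show that its range is closed.

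Let $g$ belong to the closure of the range. Finitely supported sequences are dense in the domain. So there are finitely supported $p^j$ with $\|g_t-(\Lambda p^j)_t\|\le2^{-j}$ for $t\le j$. Choose $\nu_t\ge\max\{1,\|g_t\|\}$ such that $\|g_t-(\Lambda p^j)_t\|\le2^{-j}\nu_t$ for all $j$. Put $\|z\|_\nu=\sum_t\nu_t\|z_t\|$ and, for $\rho\ge0$,
\[
\omega(\rho)=\sup\Big\{\sum_tg_t(z_t):z\text{ admissible},\ \|z\|_\nu\le\rho\Big\}.
\]
The function $\omega$ is nondecreasing, and $0\le\omega(\rho)\le\rho$. For admissible $z$,
\[
\sum_t(\Lambda p^j)_t(z_t)=\sum_t\langle p^j_{t+1},f_t(z_t)-Df_t(0)z_t\rangle.
\]
For fixed $j$ this finite sum is $o(\|z\|_\nu)$. Hence $\limsup_{\rho\to0}\omega(\rho)/\rho\le2^{-j}$ for every $j$, that is, $\omega(\rho)=o(\rho)$.

Extend $g_0$ to $X\times U$ by $g_0(y,v)=g_0(0,v)$, and define
\[
\phi_t(\zeta)=g_t(\zeta)-\omega\big(2^{t+1}\nu_t\|\zeta\|\big)-2^{t+1}\nu_t^2\|\zeta\|^2.
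\]
Then $\phi_t(0)=0$ and $D\phi_t(0)=g_t$. Let $z$ be admissible, and put $S_T=\sum_{t\le T}\nu_t\|z_t\|$. The Cauchy--Schwarz inequality gives $\sum_{t\le T}\phi_t(z_t)\le S_T-S_T^2$. If $\|z\|_\nu=\infty$, this tends to $-\infty$. If $\|z\|_\nu<\infty$, some $t$ satisfies $2^{t+1}\nu_t\|z_t\|\ge\|z\|_\nu$, and therefore
\[
\limsup_{T\to\infty}\sum_{t\le T}\phi_t(z_t)\le\sum_tg_t(z_t)-\omega(\|z\|_\nu)\le0.
\]
So $\hat z$ solves all three problems. By (i), $\Lambda p=\lambda_0g$ for some nonzero $(\lambda_0,p)$. Injectivity forces $\lambda_0\ne0$. Thus $g$ belongs to the range, which is closed.

By the open mapping theorem for Fr\'echet spaces, $\Lambda^{-1}$ is continuous on the range. For each $n\ge1$ there are therefore $T\ge n$ and $c>0$ such that $\|p_n\|\le c\sum_{t<T}\|(\Lambda p)_t\|$ for all $p$. Apply this to an adjoint sequence $(q_t)_{1\le t\le T}$ along $\hat z$, extended by zero. We get
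\[
\|q_n\|\le c\sum_{t<T}\|q_{t+1}\circ B_t\|\le c\,\big(\min_{t<T}\rho_t\big)^{-1}H_T.
\]
This is the dual form of the inclusion in (ii).
\end{proof}

\section{Appendix: Applications and counterexamples}
In this section $X_t=X$ for all $t$. We first give two classes of systems covered by Theorem \ref{thm:main}. In both, the $\phi_t$ are arbitrary functions which are Fr\'echet differentiable at $\hat z_t$.

\begin{example}[Impulse controls]\label{ex:impulse}
Let $U=X$ and $f_t(x,u)=G_t(x+u)$, where $G_t:X\to X$ is of class $C^1$. Suppose that each $DG_t(\hat x_t+\hat u_t)$ has dense range, and that each $U_t$ is convex with nonempty interior. The controls $\hat u_t$ may lie on the boundary.

For $n\ge1$, choose $v$ and $r_n>0$ with $v+2r_n\B_X\subset V_n$. Take $\delta_n\le r_n$ and $E_n=\R(v-\hat u_n)$. Then $r_n\B_X\subset\B_{E_n}+(V_n-u_n)$ along every path. Applying $A_n^z=B_n^z$ gives (C3) with $T_n=n+1$. Condition (C4) holds with $s=1$ by Remark \ref{rem:hyp}(c). So an optimal $\hat z$ satisfies the principle, even if all the $DG_t$ are compact.
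\end{example}

\begin{example}[A semilinear heat equation]\label{ex:heat}
Let $\Omega\subset\R^d$ be a smooth bounded domain, and let $\Omega_0\subset\Omega$ be nonempty and open. Let $g\in C^1(\R)$ have bounded derivative, with $g(0)=0$. Take $X=C_0(\Omega)$, $U=L^\infty((0,1)\times\Omega_0)$ and $f_t(x,u)=y(1)$, where
\[
\partial_\tau y-\Delta y+g(y)={\bf1}_{\Omega_0}u,\qquad y|_{\partial\Omega}=0,\qquad y(0)=x.
\]
By standard parabolic theory, $f_t$ is of class $C^1$ and its differentials are compact. They are given by $Df_t(x,u)(\xi,v)=\eta(1)$, where
\[
\partial_\tau\eta-\Delta\eta+a\eta={\bf1}_{\Omega_0}v,\qquad\eta|_{\partial\Omega}=0,\qquad\eta(0)=\xi,
\]
and $a=g'(y)$. So the assumptions (A4), (A5) and (A6) of \cite{BB2} all fail, as do the controllability assumptions of \cite{BB3}.

We use the following result of \cite{FZ}. For each $M$ there is $c$ such that, if $\|a\|_\infty\le M$ and $\xi\in L^2(\Omega)$, then some $v$ with $\|v\|_\infty\le c\|\xi\|_{L^2}$ gives $\eta(1)=0$. It follows that $D_1f_t(x,u)\B_X\subset c'D_2f_t(x,u)\B_U$, with $c'$ independent of $(x,u)$.

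Let the $U_t$ be closed and convex, and let $\hat z$ be optimal with $\hat u_n\in\Int U_n$ for infinitely many $n$. At these dates $V_n-u_n$ contains a fixed ball around $0$ if $\delta_n$ is small. So (C3) holds with $T_n=n+1$ and $E_n=\{0\}$, and the principle holds with $\lambda_0=1$.
\end{example}

The remaining examples show the limits of the method of reduction and of the hypotheses. In all of them $\sigma=0$.

\begin{example}[Optimality of the truncations is not enough]\label{ex:finite}
Let $X=U=U_t=c_0$. Let $\pi:\N\to\N$ take every value infinitely often. Define $J:c_0\to\ell^\infty$ and $Q:\ell^\infty\to c_0$ by
\[
(Jx)(i)=x(\pi(i)),\qquad(Qy)(i)=2^{-i}y(i),
\]
and put $f_t(x,u)=Q(Jx+u)$. Truncating $Jx$ shows that $QJ\B_X\subset\overline{Q\B_U}$. Hence (C2)--(C4) hold at every admissible process, with $\delta_t=r_n=1/2$, $T_n=n+1$ and $E_n=\{0\}$.

Since $Jx\in c_0$ only for $x=0$, the map $f_t$ is injective. Thus $x_{T+1}$ determines $z_0,\dots,z_T$. Every admissible process is therefore optimal for every truncated problem with its own fixed endpoint, whatever the criterion.

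Take $\phi_0(x,u)=u(0)$ and $\phi_t=0$ for $t\ge1$. As $Qc_0$ is dense, (4) gives $p_{t+1}=0$ for $t\ge1$. Then (3) gives $p_1=0$, and (4) at $t=0$ gives $\lambda_0=0$. So Theorem \ref{thm:main} becomes false if optimality is replaced by optimality of all the truncations.
\end{example}

\begin{example}[The roles of (C4) and of nearby paths]\label{ex:scalar}
Let $X=U=U_t=\R$ and $f_t(x,u)=\exp(2^{t+1})x^2+u^2$. Let $\phi_0(x,u)=u$, and $\phi_t(x,u)=-x^2$ for $t\ge1$. If $u_0\ne0$, then for $t\ge1$ we have $x_t>0$ and
\[
2^{-t-1}\log x_{t+1}\ge1+2^{-t}\log x_t,
\]
so $x_t\to\infty$. Hence the zero process solves all three problems. Since $A_t=B_t=0$, (3) and (4) have only the zero solution.

Here (C3) holds with $E_n=X$, so (C4) cannot be deleted. Moreover \eqref{eq:C3} holds for $z=\hat z$ with $E_n=\{0\}$ and $T_n=n+1$. So it is not enough to impose \eqref{eq:C3} along $\hat z$, and the equivalence in Theorem \ref{thm:conv} does not extend to all nonlinear systems.
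\end{example}

\begin{example}[Tangent cones and control sets without interior]\label{ex:cube}
Let $X=\ell^2(\N_*)$, $U=X\times\R$ and $U_t=K\times\R$, where $K=\{v\in X:|v(i)|\le2^{-i}\text{ for all }i\}$. Put $b=(1/i)_{i\ge1}$ and
\[
f_t(x,v,\alpha)=2x+v+\alpha^2b,\qquad\phi_0=\alpha,\qquad\phi_t=-\|x\|^2\quad(t\ge1).
\]
Every admissible process satisfies $2^{-T}x_T(i)\ge\alpha_0^2/(2i)-2^{-i}$ for $T\ge1$. If $\alpha_0\ne0$, the right side is positive for large $i$, so $\|x_T\|\to\infty$. Hence the zero process solves all three problems. Condition (4) says that each $p_{t+1}$ is nonpositive on $K$ and that $\lambda_0=0$. So all multipliers vanish.

Yet the spaces are separable, $T_{U_t}(0)=U$, and both $A_t$ and $B_t$ are onto. All the assumptions printed in the arXiv versions of \cite[Theorem 2.2]{BB2} and \cite[Theorem 2.1]{BB3} are thus satisfied. This is why \eqref{eq:point} uses the cones $\R_+(U_t-\hat u_t)$ and not their closures. As $\Gamma(1,n)=X$ for all $n$, the example also shows that (C3) cannot be deleted from Theorem \ref{thm:main}.
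\end{example}

\end{document}
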